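# The Absolute Capacity of Matcher Neural Networks Near Omission Rate 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines, up to constant factors, how many freely chosen $n$-bit patterns a Matcher Neural Network can recall without error when any $d$ of the 1's in a pattern may be omitted. The result holds for all large $n$ and all $d$ with $-n^{1/3}/4\le 4(d+1)-n\le n$. For $d=\lfloor n/4\rfloor$ the answer is $\Theta(n^{5/4})$, against $\Theta(n)$ for a Hamming Neural Network, and no recall rule does better. Over the stated range the largest ratio of the two capacities is $\Theta(n^{5/12})$. In coding terms, the largest code correcting a fraction $1/4+\epsilon$ of asymmetric errors has size $\Theta(\min\{n^{5/4},\epsilon^{-3/2}\})$, uniformly for $0\le\epsilon\le 1/8$.

## 1 Introduction

An omission error turns a 1 of a stored pattern into a 0. The Matcher Neural Network (MNN) [12] is an associative memory built for such errors. Lu and Revesz [8] compared it with the Hamming Neural Network (HNN) [7] on random patterns, allowing a vanishing probability of error. They also defined an *absolute capacity*, which allows no error, but did not analyze it. They asked how other networks for omission errors would compare with the MNN.

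This paper studies the absolute capacity when the designer chooses the patterns and an adversary chooses up to $d$ omissions. Write $M(n,d)$ for this capacity of the MNN and $H(n,d)$ for that of the HNN. In this setting no recall rule stores more than $M(n,d)$ patterns, so an upper bound on $M(n,d)$ limits every improvement of the network.

The critical omission rate is $1/4$. At a fixed smaller rate both capacities are exponential in $n$, and at a fixed larger rate both are bounded. We measure the distance from this rate by

$$k=4(d+1)-n .$$

For all large $n$ we prove the following orders of magnitude, with absolute implied constants.

| Range of $k$ | $M(n,d)$ | $H(n,d)$ |
|---|---|---|
| $n^{1/6}\le k\le n$ | $(n/k)^{3/2}$ | $n/k$ |
| $-n^{1/6}\le k\le n^{1/6}$ | $n^{5/4}$ | $n/\max\{k,1\}$ |
| $-n^{1/3}/4\le k\le -n^{1/6}$ | $n^{7/6}\lvert k\rvert^{1/2}$ | $n$ |

The closest earlier work is in coding theory, where $M(n,d)$ is the maximum size of a code for the Z-channel. Borden [2] showed that $M(n,d)\le(d+1)H(n,d)$; see also the survey [4]. At omission rate $1/4+\epsilon$, Lebedev, Lebedev and Polyanskii [5] proved $M=O(\epsilon^{-3/2})$. Polyanskii and Zhang [11] matched this with codes of length $\exp(O(\epsilon^{-3/2}))$. Sampling coordinates at random shortens their codes to length $O(\epsilon^{-2}\log(1/\epsilon))$, which still exceeds the number of codewords. At $d=\lfloor n/4\rfloor$, the best earlier bounds that we know are $\Omega(n)$ and $O(n^{3/2})$. We improve both to $n^{5/4}$, and we show that the shortest length giving order $\epsilon^{-3/2}$ codewords has order $\epsilon^{-6/5}$.

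The HNN column is essentially known. It comes from the results of Plotkin and Levenshtein [9, Chapter 2] and from Balla's proof [1] of a conjecture of Tietäväinen [15]. The upper bound in the first MNN row is that of [5, 11]. The other MNN upper bounds combine the weight slicing of [5, 11] with Balla's result.

The main contribution is the matching construction. It takes the layering by weight from [11], and its underlying code has the parameters of Sidel'nikov's codes [13]. It doubles Legendre sequences as in Paley's second construction [10], and it deletes a subspace as in [14]. The new step uses the zeros of the Legendre sequences to set the weight of each pattern separately while barely changing the inner products.

Section 2 gives the definitions and the cited tools. Section 3 determines the capacity of MNNs. Section 4 allows commission errors as well. Section 5 makes the comparison with HNNs, and Section 6 states open problems. The longer proofs are in the Appendix.

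## 2 Basic Definitions

For $X,Y\in\{0,1\}^n$, let $h(X,Y)$ count the positions where $X$ has a 1 and $Y$ has a 0. The Hamming distance is $d_h(X,Y)=h(X,Y)+h(Y,X)$. On input $X_0$ an MNN proceeds as follows [8].

1. It keeps the stored patterns $Y$ with $h(X_0,Y)=0$.
2. Among these it keeps the ones that minimize $h(Y,X_0)$.
3. It breaks ties at random.

An HNN returns a stored pattern that minimizes $d_h(X_0,Y)$, also breaking ties at random.

**Definition 2.1** A network *recalls* a set of stored patterns against $d$ omissions if, for every stored $X$ and every $X_0$ with $h(X_0,X)=0$ and $h(X,X_0)\le d$, it returns $X$ with probability 1. The *absolute capacities* $M(n,d)$ and $H(n,d)$ are the largest sizes of subsets of $\{0,1\}^n$ recalled by an MNN and by an HNN, respectively. □

The following facts are elementary, and their coding versions are standard.

**Lemma 2.1** (a) An MNN recalls a set against $d$ omissions if and only if $\max\{h(X,Y),h(Y,X)\}\ge d+1$ for all distinct members $X,Y$. If this condition fails, no rule recalls the set.

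(b) An HNN recalls a set against $d$ omissions if and only if $d_h(X,Y)\ge 2d+1$ for all distinct members.

**Proof.** (a) Suppose that $Y\neq X$ can be returned on an input $X_0$ obtained from $X$. Then $X_0$ lies below both patterns and $h(Y,X_0)\le h(X,X_0)\le d$. Hence $h(X,Y)\le d$ and $h(Y,X)\le d$. Conversely, if these two inequalities hold, the bitwise AND of $X$ and $Y$ is a permitted input for both.

(b) Sufficiency follows from the triangle inequality. For necessity, let $D=d_h(X,Y)\le 2d$ and $h(X,Y)\ge h(Y,X)$. Omit $\lceil D/2\rceil$ of the 1's of $X$ that are absent from $Y$. The result is at least as close to $Y$ as to $X$. □

**Example 2.1** An MNN recalls $\{0000,1100,0011,1111\}$ against one omission. An HNN does not, because the input $1000$ is equally close to the first two patterns. □

Replace each pattern $X$ by its sign vector $x\in\{\pm1\}^n$, with $x_i=2X_i-1$, and put $s(x)=\sum_i x_i$. Then

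$$4h(X,Y)=n+s(x)-s(y)-\langle x,y\rangle .$$

**Definition 2.2** For real $k>-n$, a set of sign vectors of length $n$ is *$k$-separated* if any two distinct members satisfy

$$\langle x,y\rangle\le |s(x)-s(y)|-k. \tag{1}$$

Let $Z(n,k)$ be the largest size of such a set. □

By Lemma 2.1, $M(n,d)=Z(n,4(d+1)-n)$. The function $Z(n,k)$ is nonincreasing in $k$. Two vectors that satisfy (1) are automatically distinct.

**Definition 2.3** For $-n^{1/3}/4\le k\le n$, let

$$F(n,k)=\begin{cases}(n/k)^{3/2} & \text{if } k\ge n^{1/6},\\ n^{5/4} & \text{if } |k|\le n^{1/6},\\ n^{7/6}|k|^{1/2} & \text{if } k\le -n^{1/6}.\end{cases}$$

□

We write $\chi$ for the quadratic character of a finite field of odd order, with $\chi(0)=0$. We use three published results.

* **Weil's bound** [6, Theorem 5.41]. If $G\in\mathbb F_p[t]$ has degree $D$ and has a root of odd multiplicity in the algebraic closure, then $|\sum_{t\in\mathbb F_p}\chi(G(t))|\le(D-1)\sqrt p$.
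* **The Wei–Wooley theorem** [16, Theorem 1.1, for thirteen cubes]. Every large odd integer $m$ equals $p_1^3+\dots+p_{13}^3$ for primes $p_j=(1+o(1))(m/13)^{1/3}$.
* **Bernstein's inequality** [3, Chapter 2]. Suppose independent random variables each lie within $B$ of their means and have total variance at most $V$. Then their sum exceeds its mean by $u>0$ or more with probability at most $\exp(-u^2/(2V+2Bu/3))$.

## 3 A Capacity Analysis of Matcher Neural Networks

The exponent $5/4$ comes from two restrictions when $k$ is near zero. An interval of values of $s$ of length about $n^{1/3}$ holds only $O(n)$ patterns. Also, only $O(n^3/S^3)$ patterns have $|s|\ge S$. The two counts $Sn^{2/3}$ and $n^3/S^3$ balance at $S=n^{7/12}$. To attain the balance we need many nearly orthogonal systems whose weights can be prescribed exactly.

Let $q$ be an odd prime power, $u\in\mathbb F_q$ and $\phi=\pm1$. The *cell* $\Gamma(u,\phi)\in\{\pm1\}^{2q}$ has one pair of coordinates for each $t\in\mathbb F_q$. The pair is $(\chi(t-u),-\chi(t-u))$ if $t\ne u$, and $(\phi,\phi)$ if $t=u$. Pairs of the two kinds are orthogonal, and $\sum_t\chi(t-u)\chi(t-u')=-1$ for $u\neq u'$. Hence

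$$s(\Gamma(u,\phi))=2\phi,\qquad 
\langle\Gamma(u,\phi),\Gamma(u',\phi')\rangle=\begin{cases}-2 & \text{if } u\ne u',\\ 2q-2+2\phi\phi' & \text{if } u=u'.\end{cases} \tag{2}$$

Thus $\phi$ controls the weight, but affects an inner product only when $u=u'$.

For an odd prime $p$, a *label* is a triple $f=(a,b,c)\in\mathbb F_p\times\mathbb F_p^2\times\mathbb F_p$. A second label is always written $f'=(a',b',c')$. We represent $\mathbb F_p$ by $\{0,\dots,p-1\}$. Fix a nonsquare $\nu\in\mathbb F_p$ and let $N(z)=z_1^2-\nu z_2^2$, the norm form of $\mathbb F_{p^2}$. It vanishes only at $0$ and takes each nonzero value $p+1$ times.

**Lemma 3.1** Let $p$ be a large prime and let $0\le R\le p^2/3$. There are vectors $x(f,r)\in\{\pm1\}^{2p^3}$, one for each label $f$ and each integer $0\le r\le R$, with the following properties.

(i) $s(x(f,r))-4r$ is the same for all $f$ and $r$.

(ii) For $f\ne f'$ and all $r,r'$,

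$$\langle x(f,r),x(f',r')\rangle\le\begin{cases}5p & \text{if } a\ne a',\\ 18\sqrt p+36R^2/p^3 & \text{if } a=a'.\end{cases}$$

(iii) The first $2p$ coordinates of $x(f,r)$ form a cell $\Gamma(c,\pm1)$.

**Proof.** Lemma A.1 in the Appendix supplies functions $\phi_{b,r}:\mathbb F_p^2\to\{\pm1\}$ such that $\sum_z\phi_{b,r}(z)-2r$ is constant and

$$\sum_{z\in L}\phi_{b,r}(z)\phi_{b',r'}(z)\le 9\sqrt p+18R^2/p^3 \tag{3}$$

whenever $b\ne b'$ and $L$ is a line with direction $b-b'$.

Associate with $f$ the polynomial

$$f(z)=aN(z)+b_1z_2-b_2z_1+c .$$

Let $x(f,r)$ be the concatenation of the cells $\Gamma(f(z),\phi_{b,r}(z))$ over $z\in\mathbb F_p^2$, starting with $z=0$. This gives (i) and (iii). With $E=\{z:f(z)=f'(z)\}$, equation (2) gives

$$\langle x(f,r),x(f',r')\rangle=2p(|E|-p)+2\sum_{z\in E}\phi_{b,r}(z)\phi_{b',r'}(z).$$

If $a\ne a'$, completing the square shows that $E$ is a translate of a level set of $N$. So $|E|\le p+1$, and the inner product is at most $4p+2\le5p$. If $a=a'$ and $b=b'$, then $E$ is empty and the inner product is negative. If $a=a'$ and $b\ne b'$, then $E$ is a line with direction $b-b'$, and (3) applies. □

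The next lemma lets us reach every large length.

**Lemma 3.2** Let $n$ be large, let $p$ be a prime with $n^{1/3}/8\le p\le n^{1/3}/4$, and let $m$ be an integer with $n/2\le m\le n$. There are vectors $y(f)\in\{\pm1\}^m$, one for each label over $\mathbb F_p$, all with the same value of $s$, such that for $f\neq f'$,

$$\langle y(f),y(f')\rangle\le\begin{cases}300p & \text{if } a\ne a',\\ 500\sqrt p & \text{if } a=a'.\end{cases}$$

**Proof.** Write $m=2m'+g$ with $m'$ odd and $0\le g\le3$. By the Wei–Wooley theorem, $m'=\sum_{j=1}^{13}p_j^3$. Since $n/52-1\le m'/13\le n/26$, for large $n$ these primes lie in $[n^{1/3}/4,\,n^{1/3}/2]$. Hence $p\le p_j\le4p$.

Read $f$ as a label over each $\mathbb F_{p_j}$. Concatenate the thirteen vectors $x(f,0)$ that Lemma 3.1 gives with $R=0$, and append $g$ entries equal to 1. The two bounds obtained are $260p+3$ and $468\sqrt p+3$. □

**Theorem 3.1** There is an absolute constant $\alpha>0$ such that, for all large $n$ and all $k$ with $-n^{1/3}/4\le k\le n$,

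$$Z(n,k)\ge\alpha F(n,k).$$

**Proof.** See Appendix. □

The converse uses two bounds for patterns of nearly equal weight. The first is the usual Plotkin–Johnson argument.

**Lemma 3.3** Let $k\le n$ and $u\ge0$. Suppose that the values of $s$ on a $k$-separated set lie in an interval of length $w$ on which $|s|\ge u$. If $D=u^2/n+k-w>0$, then the set has at most $2n/D$ members.

**Proof.** Let the set have $m\ge1$ members. Their sum has inner product at least $mu$ in absolute value with the all-ones vector. Therefore

$$m^2u^2/n\le\Big\|\sum x\Big\|^2\le mn+m(m-1)(w-k).$$

This gives $mD\le n+k-w\le2n$. □

The second is Balla's result [1, Theorem 1], apart from the constant. We include a proof for the constant that we use.

**Lemma 3.4** For large $n$, a set of vectors in $\{\pm1\}^n$ with pairwise inner products at most $w=n^{1/3}/2$ has fewer than $3n$ members.

**Proof.** Suppose that $G$ is the Gram matrix of $3n$ such vectors. Let $J$ be the all-ones matrix and put $B=wJ+(n-w)I-G$. This matrix has zero diagonal and nonnegative entries, so $\operatorname{tr}B=0$ and $\operatorname{tr}B^3\ge0$.

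The kernel of $G$ has dimension at least $2n$, so at least $2n$ eigenvalues of $B$ are at least $n-w$. Hence there are at most $n$ negative eigenvalues, and their absolute values sum to at least $2n(n-w)$. By convexity their cubes sum to at most $-8n(n-w)^3$.

On the other hand, $B\preceq wJ+nI$. So one eigenvalue is at most $n(3w+1)$ and all the others are at most $n$. Thus

$$8n(n-w)^3\le n^3(3w+1)^3+3n^4 .$$

Dividing by $n^4$ gives $8\le 27/8+3+o(1)$, which fails for large $n$. □

**Theorem 3.2** For all large $n$ and all $k$ with $-n^{1/3}/4\le k\le n$,

$$Z(n,k)\le112\,F(n,k).$$

**Proof.** See Appendix. □

The two theorems give $M(n,d)=\Theta(F(n,k))$ throughout this range, where $k=4(d+1)-n$. By Lemma 2.1(a), the upper bound holds for every recall rule. For a given omission rate the result takes the following form.

**Corollary 3.1** For all large $n$, uniformly in $0\le\epsilon\le1/8$,

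$$M\big(n,\lceil(1/4+\epsilon)n\rceil\big)=\Theta\big(\min\{n^{5/4},\epsilon^{-3/2}\}\big),$$

where the second term is infinite for $\epsilon=0$. In particular, as $\epsilon\to0$, length of order $\epsilon^{-6/5}$ is necessary and sufficient for storing order $\epsilon^{-3/2}$ patterns.

**Proof.** Here $4\epsilon n+4\le k\le4\epsilon n+8\le n$, so $n/k=\Theta(\min\{n,1/\epsilon\})$. For positive $k$ we have $F(n,k)=\min\{n^{5/4},(n/k)^{3/2}\}$. □

## 4 Omission and Commission Errors Together

Lu and Revesz [8, Section 6] proposed relaxing the first step of recall in order to tolerate commission errors, which turn 0's into 1's. Call a network an *$e$-relaxed MNN* if its first step keeps the stored patterns $Y$ with $h(X_0,Y)\le e$ and its other steps are unchanged. A standard reduction transfers the results of Section 3 to this network.

**Theorem 4.1** Suppose that an input may have up to $d$ omissions and up to $e$ commissions. The largest set that an $e$-relaxed MNN recalls without error has size $M(n,d+e)$, and no rule recalls a larger set. If $n$ is large and $k=4(d+e+1)-n$ lies in $[-n^{1/3}/4,\,n]$, this size is $\Theta(F(n,k))$.

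**Proof.** Suppose that $Y\ne X$ can be returned on an input $X_0$ obtained from $X$. The pattern $X$ passes the first step, so $h(X_0,Y)\le e$ and $h(Y,X_0)\le h(X,X_0)\le d$. The triangle inequality for $h$ gives

$$h(X,Y)\le h(X,X_0)+h(X_0,Y)\le d+e,$$
$$h(Y,X)\le h(Y,X_0)+h(X_0,X)\le d+e .$$

Conversely, suppose that $h(X,Y)\le d+e$ and $h(Y,X)\le d+e$. Let $X_0$ agree with $X$ and $Y$ wherever they agree. On the positions counted by $h(X,Y)$, give $X_0$ at most $d$ zeros and at most $e$ ones. Do the same on the positions counted by $h(Y,X)$. Then $X_0$ is a permitted input for both patterns, so no rule recalls both.

The condition for recall is therefore that of Lemma 2.1(a) with $d+e$ in place of $d$. Theorems 3.1 and 3.2 give the last claim. □

## 5 Comparison with Hamming Neural Networks

We return to omission errors alone and put $k=4(d+1)-n$. The next statement is essentially known [1, 9]. We prove it in a form that covers every large length.

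**Theorem 5.1** For all large $n$ and all $d$ with $-n^{1/3}/4\le k\le n$,

$$H(n,d)=\Theta\big(n/\max\{k,1\}\big).$$

**Proof.** By Lemma 2.1(b), the condition on the stored set is $\langle x,y\rangle\le2-k$ for distinct members. If $k\ge4$, expanding $\|\sum x\|^2\ge0$ bounds its size by $1+n/(k-2)\le3n/k$. If $k<4$, then $2-k\le n^{1/3}/2$, and Lemma 3.4 bounds its size by $3n$.

For the lower bound, write a large integer $\ell$ as $2\sum_{j=1}^{13}q_j+g$, where $0\le g\le3$ and each $q_j=(1+o(1))\ell/26$ is the cube of a prime. By (2), the cells $\Gamma(u,1)$ over $\mathbb F_{q_j}$ are $q_j$ vectors with pairwise inner product $-2$. Concatenating them and appending $g$ constant entries gives at least $\ell/27$ vectors of length $\ell$ with pairwise inner products at most $-23$.

Let $K=\max\{k,1\}$. If $n/K$ is bounded, one pattern suffices. Otherwise split $n$ into $K$ lengths, each at least $\lfloor n/K\rfloor$, and concatenate the corresponding families. This gives $\Omega(n/K)$ vectors with inner products at most $-K\le2-k$. □

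**Theorem 5.2** For all large $n$ and all $d$ with $-n^{1/3}/4\le k\le n$, the ratio $M(n,d)/H(n,d)$ has order

$$\begin{cases}(n/k)^{1/2} & \text{if } k\ge n^{1/6},\\ n^{1/4}\max\{k,1\} & \text{if } |k|\le n^{1/6},\\ n^{1/6}|k|^{1/2} & \text{if } k\le-n^{1/6}.\end{cases}$$

Its maximum over this range is $\Theta(n^{5/12})$. This order is attained when $k$ is positive and of order $n^{1/6}$.

**Proof.** Divide the estimate of Section 3 by that of Theorem 5.1. The first two expressions are largest at $k=n^{1/6}$, and the third is at most $n^{1/3}$. □

For example, at $d=\lfloor n/4\rfloor$ the MNN stores more patterns than the HNN by a factor of order $n^{1/4}$. Allowing about $n^{1/6}$ further omissions leaves the order of the MNN capacity unchanged, but reduces the HNN capacity to order $n^{5/6}$.

## 6 Conclusion

For $-n^{1/3}/4\le k\le n$, the results above give the order of the largest set that any memory can recall without error under omissions. They also give the order of the advantage of matching over Hamming distance.

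Three questions remain. First, when $-k$ is a large multiple of $n^{1/3}$, Lemma 3.4 no longer applies, and we do not know the order of $M(n,d)$. Second, the largest value of $M(n,d)/H(n,d)$ over all $d$ is $\Omega(n^{5/12})$ by Theorem 5.2 and $O(n)$ by Borden's bound, and its true order is open. Third, our construction has a small constant $\alpha$ and uses randomness in Lemma A.1. An explicit version that is effective at moderate lengths would be useful.

## A Appendix

**Lemma A.1** Let $p$ be a large prime and let $0\le R\le p^2/3$. There are an integer $\sigma$ and functions $\phi_{b,r}:\mathbb F_p^2\to\{\pm1\}$, for $b\in\mathbb F_p^2$ and integers $0\le r\le R$, such that $\sum_z\phi_{b,r}(z)=\sigma+2r$. Moreover, (3) holds for all $b\ne b'$, all $r,r'$, and every line $L$ with direction $b-b'$.

**Proof.** We start from an algebraic function and then change a few of its values at random.

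Let $\psi(z)=\chi\big(N(z)(N(z)-1)\big)$, with the value 0 replaced by 1. We claim that, for every $v\neq0$ and every line $L=\{z_0+tv: t\in\mathbb F_p\}$,

$$\Big|\sum_{z\in L}\psi(z)\Big|\le8\sqrt p,\qquad\Big|\sum_{z\in L}\psi(z)\psi(z+v)\Big|\le8\sqrt p. \tag{4}$$

Put $g(t)=N(z_0+tv)$ and $G=g(g-1)$. The quadratics $g$ and $g-1$ have no common root, and their discriminants differ by $4N(v)\ne0$. So $G$ has a simple root in the algebraic closure.

Let $\mathcal R$ be the set of roots of $G$ of odd multiplicity, so that $1\le|\mathcal R|\le4$. The roots of odd multiplicity of $G(t)G(t+1)$ form the symmetric difference of $\mathcal R$ and $\mathcal R-1$. This is nonempty, because a nonempty set invariant under translation by 1 has at least $p$ elements. Weil's bound, with an allowance for the replaced zeros, bounds the two sums by $3\sqrt p+4$ and $7\sqrt p+8$. This proves (4) for $p\ge64$.

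Let $\sigma=\sum_z\psi(z)$. By (4), $|\sigma|\le8p^{3/2}$. Hence the number $P$ of points where $\psi=-1$ is at least $p^2/3$ for large $p$. Put $\theta_r=r/P$ and $\beta=3R/p^2$, so that $\theta_r\le\beta\le1$.

Independently for every $(b,r)$, form $\phi_{b,r}$ from $\psi(z-b)$ by changing each $-1$ to $+1$ independently with probability $\theta_r$. Then

$$\mathbb E\,\phi_{b,r}(z)=(1-\theta_r)\psi(z-b)+\theta_r .$$

Fix $b\ne b'$, integers $r,r'$, and a line $L$ with direction $b-b'$. Expand the expectation of the sum in (3), and apply (4) to translates of $L$ with $v=b-b'$. The expectation is at most

$$(1-\theta_r\theta_{r'})\,8\sqrt p+\theta_r\theta_{r'}\,p\le8\sqrt p+\beta^2p .$$

The $p$ terms of the sum are independent. Each differs from $\psi(z-b)\psi(z-b')$ with probability at most $2\beta$, so each has variance at most $8\beta$.

Let $u=\sqrt p+\beta^2p$. Then $u^2\ge\beta p^{5/4}$: use $u^2\ge p$ if $\beta\le p^{-1/4}$, and $u^2\ge\beta^4p^2$ otherwise. Also $u\ge p^{1/4}$. The right side of (3) equals $8\sqrt p+\beta^2p+u$. By Bernstein's inequality, (3) fails with probability at most

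$$\exp\Big(-\frac{u^2}{16\beta p+4u/3}\Big)\le\exp(-p^{1/4}/18).$$

Now condition each $\phi_{b,r}$ on having exactly $r$ changes, which makes its sum $\sigma+2r$. The number of changes is binomial with integer mean $r$, so $r$ is its most likely value. The conditioning event therefore has probability at least $1/(p^2+1)$.

Each instance of (3) involves two of these independent functions. So conditioning multiplies its failure probability by at most $(p^2+1)^2$. There are at most $p^9$ instances, and $p^9(p^2+1)^2\exp(-p^{1/4}/18)<1$ for large $p$. Thus some choice satisfies all of them. □

**Proof of Theorem 3.1.** By Bertrand's postulate there is a prime $p$ with $n^{1/3}/8\le p\le n^{1/3}/4$. In particular, $2p^3\le n/32$ and $n^{1/6}<3\sqrt p$.

*Step 1: $k=n^{1/6}$.* Apply Lemma 3.1 with $R=p^{7/4}$. Its bound for $a=a'$ becomes $54\sqrt p$. We replace the first cell by a short tag, which makes the inner products negative among patterns of nearly equal weight.

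Let $Q$ be the largest power of 2 not exceeding $p$. Let $T$ be the power of 2 with $600\sqrt p\le T<1200\sqrt p$, so that $T<Q$ for large $p$. Identify $\{0,\dots,Q-1\}$ with a vector space $U$ over $\mathbb F_2$ by binary expansion, and fix a subspace $W$ of size $T$. For $c\in U\setminus W^\perp$, define the tag

$$\tau(c)=\big((-1)^{c\cdot\omega}\big)_{\omega\in U\setminus W}.$$

Number the cosets of $W^\perp$ other than $W^\perp$ itself from 1 to $T-1$, and let $\gamma(c)$ be the number of the coset containing $c$. Orthogonality of characters gives $s(\tau(c))=0$ and

$$\langle\tau(c),\tau(c')\rangle=\begin{cases}0 & \text{if } \gamma(c)\ne\gamma(c'),\\ -T & \text{if } \gamma(c)=\gamma(c') \text{ and } c\ne c',\\ Q-T & \text{if } c=c'.\end{cases}$$

Let $A=\lfloor R/(2T^2)\rfloor$, which has order $p^{3/4}$. Use the labels with $0\le a<A$, arbitrary $b$, and $c\in U\setminus W^\perp$. Put

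$$r(f)=2T^2a+T\gamma(c)\le R .$$

Define $\hat x(f)$ as the concatenation of three parts:

* the vector $x(f,r(f))$ with its first cell deleted;
* the tag $\tau(c)$;
* the vector $y(f)$ of Lemma 3.2, with $m$ chosen to make the total length $n$.

The first two parts have total length at most $2p^3$, so this value of $m$ is permitted.

By (2) and Lemma 3.1(iii), deleting the first cell changes $s$ by $\pm2$. Therefore

$$\Delta:=|s(\hat x(f))-s(\hat x(f'))|\ge4|r(f)-r(f')|-4 .$$

The deletion raises an inner product by 2 if $c\ne c'$, and lowers it by at least $2p-4$ if $c=c'$. For $f\ne f'$, adding the contributions of the three parts gives the following bounds.

| Case | $\langle\hat x(f),\hat x(f')\rangle$ is at most | $\Delta$ is at least |
|---|---|---|
| $a\ne a'$ | $(5p+2)+p+300p$ | $4T^2-4$ |
| $a=a'$, $\gamma(c)\ne\gamma(c')$ | $(54\sqrt p+2)+0+500\sqrt p$ | $4T-4$ |
| $a=a'$, $\gamma(c)=\gamma(c')$, $c\ne c'$ | $(54\sqrt p+2)-T+500\sqrt p$ | $0$ |
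| $a=a'$, $c=c'$ | $(54\sqrt p-2p+4)+p+500\sqrt p$ | $0$ |

Since $T\ge600\sqrt p$ and $p$ is large, in every row the inner product is at most $\Delta-3\sqrt p$. So the vectors $\hat x(f)$ form an $n^{1/6}$-separated set. Its size is $Ap^2(Q-Q/T)$, which has order $p^{15/4}$, that is, order $n^{5/4}$. We conclude that there are constants $\alpha_1>0$ and $n_1$ with

$$Z(n,n^{1/6})\ge\alpha_1n^{5/4}\quad\text{for all } n\ge n_1. \tag{5}$$

By monotonicity, (5) proves the theorem for all $k$ in its range that satisfy $-500n^{1/6}\le k\le n^{1/6}$.

*Step 2: $n^{1/6}\le k\le n$.* Let $\ell=\lfloor(n/(2k))^{6/5}\rfloor$, so that $\ell\le n$. If $\ell<n_1$, then $F(n,k)$ is bounded by an absolute constant and one pattern suffices.

Otherwise split $n$ into $t=\lfloor n/\ell\rfloor\ge n/(2\ell)$ lengths, each at least $\ell$. By (5), each of these lengths has an $\ell^{1/6}$-separated set of size $\lceil\alpha_1\ell^{5/4}\rceil$. List each set in nondecreasing order of $s$, and for every $i$ concatenate the $i$th members of the $t$ lists.

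For two of the resulting vectors, the differences in $s$ have the same sign in all parts. Hence their absolute values add, and so do the inequalities (1). The new set is $t\ell^{1/6}$-separated, and

$$t\ell^{1/6}\ge\frac{n}{2\ell^{5/6}}\ge k .$$

Its size has order $\ell^{5/4}$, which is the order of $(n/k)^{3/2}$.

*Step 3: $k=-j$ with $500n^{1/6}\le j\le n^{1/3}/4$.* Apply Lemma 3.1 with $R=\sqrt{jp^3}/9$. Since $j\le2p$, we have $R\le p^2/3$. Use all labels with $0\le a\le R/(100p)$. For each of them, concatenate $x(f,100pa)$ with the vector $y(f)$ of length $n-2p^3$.

If $a\ne a'$, the inner product is at most $305p$, while the values of $s$ differ by at least $400p$. If $a=a'$, the inner product is at most

$$518\sqrt p+\frac{4j}{9}\le259\,n^{1/6}+\frac{4j}{9}\le j .$$

So (1) holds in both cases. The number of vectors is at least $p^3R/(100p)=p^{7/2}j^{1/2}/900$, which has order $n^{7/6}j^{1/2}$. □

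**Proof of Theorem 3.2.** Fix a $k$-separated set, and let $S>0$ satisfy $S^2\ge-2nk$. We first count the members with $|s|\ge S$.

For $S\le u\le n$, cover $[u,2u]$ by $\lceil4n/u\rceil\le5n/u$ consecutive intervals of length $u^2/(4n)$, starting at $u$. Since $k\ge-u^2/(2n)$, Lemma 3.3 applies to each interval with $D\ge u^2/(4n)$. So each contains at most $8n^2/u^2$ members.

The same bound holds for $[-2u,-u]$. Hence at most $80n^3/u^3$ members have $u\le|s|\le2u$. Summing over $u=S,2S,4S,\dots$ gives

$$\#\{x:|s(x)|\ge S\}\le92\,n^3/S^3. \tag{6}$$

Suppose that $k\ge n^{1/6}$. Take $S=\sqrt{nk}$, so that $S\ge k$. Cover $[-S,S]$ by at most $5S/k$ intervals of length $k/2$. By Lemma 3.3 with $u=0$, each contains at most $4n/k$ members. Adding (6), the size of the set is at most

$$20(n/k)^{3/2}+92(n/k)^{3/2}=112\,F(n,k).$$

Now suppose that $k\le n^{1/6}$. Put $K=\max\{n^{1/6},|k|\}$, so that $F(n,k)=n^{7/6}K^{1/2}\ge n^{5/4}$, and take $S=\sqrt{2nK}$. Cover $[-S,S]$ by at most $9S/n^{1/3}$ intervals of length $n^{1/3}/4$.

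Within one interval, (1) bounds the inner products by $n^{1/3}/4-k\le n^{1/3}/2$. By Lemma 3.4 each interval contains fewer than $3n$ members. Adding (6), the size of the set is at most

$$27\sqrt2\,n^{7/6}K^{1/2}+92\Big(\frac{n}{2K}\Big)^{3/2}\le39\,F(n,k)+33\,n^{5/4}\le72\,F(n,k).$$

□
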